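# The global price of a pointwise oracle inequality in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block thresholded density estimators attain both the minimax global rate and the adaptive pointwise rate over Hölder classes. We ask whether the local property can be strengthened to a pointwise oracle inequality of Lepski's type without losing the global one. For the standard continuous polynomial kernels of order $N$, the answer depends on the number $\kappa$ of bandwidths per octave available to the oracle. Consider bounded, compactly supported densities in a ball of $B^s_{p,\infty}$, with $p\ge1$, $(1/p-1/2)_+<s<N$, and sufficiently large radius and sup-norm bound. Among all estimators satisfying the oracle inequality, the best mean integrated squared error is of order
$$n^{-2s/(2s+1)}\left\{1+(\log n)^{2s/(2s+1)}\kappa^{-\beta}\right\},\qquad \beta=1-\frac{2}{(p\wedge2)(2s+1)} .$$
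It is attained without knowledge of $s$ or $p$. Dyadic bandwidths cost a full logarithm, as do regular wavelet kernels, while a continuum of bandwidths costs nothing. For $p\ge2$ the transition occurs at $\kappa\asymp\log n$, the optimal block length.

*AMS subject classification:* primary 62G07; secondary 62G20

*Keywords:* Adaptive estimation; Besov space; Block thresholding; Density estimation; Oracle inequality

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the line. An estimator can be judged globally, by $E\|\hat f-f\|_2^2$, or locally, by $E(\hat f(x)-f(x))^2$. Building on Hall et al. [13] and Cai [3,4], Chicken and Cai [8] showed that wavelet thresholding in blocks of length $\log n$ does well on both counts. It attains the rate $n^{-2s/(2s+1)}$ over perturbed Besov classes, and the rate $(\log n/n)^{2s/(2s+1)}$ at a point of Hölder smoothness $s$. They also proved the global result for an estimator built from a convolution kernel at dyadic bandwidths.

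A Hölder condition restricts $f$ across the whole block around $x$. The bandwidth selector of Lepski [15] and Lepski et al. [17] has a stronger local property. For every $f$ and $x$ it matches, up to a logarithm in the variance, an oracle that knows the biases of the kernel estimators at $x$. Integrating this *pointwise oracle inequality* gives the global rate only up to a logarithmic factor. We are thus led to ask whether one estimator can have both the oracle inequality and the exact global rate. The question concerns all estimators, not a particular selection rule.

The answer turns on a choice usually made for convenience: the fineness of the bandwidth grid. If the grid is dyadic, as in [8], every estimator satisfying the oracle inequality loses the full logarithm globally. If the grid is a continuum, nothing need be lost. We find the exact price for a geometric grid with any number $\kappa$ of bandwidths per octave.

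The idea is as follows. On a coarse grid, a rough density can be made to look perfectly smooth to the oracle at $x$ by changing about $\kappa$ of its oscillations. When this change is too small to detect reliably, the estimator must oversmooth at $x$, and this happens at every $x$. On a fine grid, small biases at $x$ force the even part of $f$ about $x$ to be smooth. It is therefore safe to threshold blocks of the even part. Little is lost by ignoring the odd part, because a function that is nearly odd about many points must be small at those points (Lemma 4).

The closest lower bounds we know are those of Cai [5], who showed that separable wavelet rules are not rate adaptive and that about $\log n$ coefficients must be pooled. Those results restrict the form of the estimator. Cai et al. [6] found a different conflict, between the global and pointwise minimax rates over one Besov ball. Our lower bounds use the change of measure of Lepski [15] and Brown and Low [2]. Exact global rates over Besov classes are known without a pointwise oracle inequality; see Juditsky [14] and Lepski [16] for the white noise model. Schmidt-Hieber [18] adapts to all $L^p$ losses at once over Hölder balls. Goldenshluger and Lepski [12] attribute the logarithm in their density estimation rates to pointwise selection; their oracle has a different bias term, which we do not treat. As far as we know, the price of the oracle inequality itself has not been determined before.

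Section 2 introduces the kernels, the oracle and the function classes. Section 3 describes the estimator, Section 4 states the results, and Section 5 contains the proofs.

## 2. Kernels and function spaces

Fix an even integer $N\ge2$ and an integer $b\ge1$. Let
$$K(y)=(1-y^2)^b\,\pi(y^2)\,I(|y|\le1),$$
where $\pi$ is the polynomial of degree less than $N/2$ for which $\int K=1$ and $\int y^jK=0$ for $1\le j<N$. This family contains the Epanechnikov and biweight kernels and their usual higher order versions [11]. On $[-1,1]$, $K$ is a polynomial of degree at most $d=N-2+2b$. Put
$$K_h(y)=h^{-1}K(y/h),\qquad \hat f_h(x)=n^{-1}\sum_{j=1}^nK_h(X_j-x),\qquad f_h=K_h*f .$$

For a positive integer $\kappa$, which may depend on $n$, let $\mathcal H_\kappa=\{2^{k/\kappa}:k\in\mathbb Z\}$. Let $\mathcal H_\infty=(0,\infty)$. The oracle risk is
$$\mathcal R_\kappa(f,x)=\inf_{h\in\mathcal H_\kappa,\ h\le1}\left\{B_h(x)^2+\frac{\log(e/h)}{nh}\right\},\qquad B_h(x)=\sup_{\eta\in\mathcal H_\kappa,\ \eta\le h}|f_\eta(x)-f(x)| .\tag{1}$$
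On the local Hölder classes of [8], with $s\le N$, we have $B_h(x)\le Ch^s$ for small $h$. Hence $\mathcal R_\kappa(f,x)\le C(\log n/n)^{2s/(2s+1)}$ there, for every $\kappa$.

For $1\le p\le\infty$ and $0<s<N$, let $F^s_p(M,L)$ consist of the functions supported in $[-L,L]$ with
$$\|f\|_p\le M,\qquad \|\Delta_u^Nf\|_p\le M|u|^s\quad\text{for all }u,$$
where $\Delta^N_u$ is the $N$th difference with step $u$. This is a ball of $B^s_{p,\infty}$, the largest of the spaces $B^s_{p,q}$. Following [8,13], let $V_\tau(F^s_p(M,L))$ consist of the sums of such a function and a piecewise polynomial of degree less than $N$, supported in $[-L,L]$, with at most $\tau$ breakpoints. Finally, $\mathcal D(A)$ is the set of densities bounded by $A$.

## 3. The estimator

### 3.1. Symmetric pairs of innovation kernels

Let $D=K_{1/2}-K$ be the innovation kernel of [8,13]. It is orthogonal to polynomials of degree less than $N$. Define
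$$\phi_t(y)=D(y-2t)+D(y+2t),\qquad t=0,1,2,\dots .$$
Lemma 1 gives, for $t\ge1$, an explicit signed measure $\mu_t$ with $\phi_t=\int K_\eta\,\mu_t(d\eta)$.

To use only bandwidths in the grid, we interpolate. Given $\eta>0$, let $\eta_1>\dots>\eta_{N_0}$ be the $N_0=d+N+1$ largest points of $\mathcal H_\kappa$ not exceeding $\eta$. Put
$$\tilde K_\eta=\sum_lw_lK_{\eta_l},\qquad w_l=\Big(\frac{\eta_l}{\eta}\Big)^{d+1}\prod_{l'\ne l}\frac{\eta-\eta_{l'}}{\eta_l-\eta_{l'}} .\tag{2}$$
If $\kappa=\infty$, put $\tilde K_\eta=K_\eta$. Let $\tilde\phi_0=\phi_0$, and $\tilde\phi_t=\int\tilde K_\eta\,\mu_t(d\eta)$ for $t\ge1$.

### 3.2. The selection rule

Write
$$h_i=2^{-i},\quad \sigma_i^2=2^i/n,\quad \ell_i=i+1,\quad R=\lfloor\log_2(n/\log n)\rfloor,\quad \bar\kappa=\kappa\wedge\lceil e^{\sqrt{\log n}}\rceil .$$
Fix $x$ and a level $0\le i<R$. The standardized innovation is
$$\hat g_i(x)=\big(\hat f_{h_{i+1}}(x)-\hat f_{h_i}(x)\big)/\sigma_i ,$$
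and its mean is denoted by $g_i(x)$.

Let $Y_t$ be the average of $\sigma_i^{-1}2^i\tilde\phi_t(2^i(X_j-x))$ over the first $\lfloor n/2\rfloor$ observations. Let $Y_t'$ be the same average over the next $\lfloor n/2\rfloor$. Their common mean is $\theta_t=\theta_t(x)$. When $\kappa=\infty$, it equals $g_i(x+2th_i)+g_i(x-2th_i)$.

The block lengths $m$ range over the set $\mathcal M_i$ of powers of two in $[1,\ \bar\kappa\wedge2^i\wedge n2^{-i}]$. For such $m$ define the norm
$$\|y\|_{i,m}^2=\max_{\emptyset\ne S\subseteq\{0,\dots,m-1\}}\ \frac{\sum_{t\in S}y_t^2}{\ell_i+|S|\log(em/|S|)} .$$
For a constant $\lambda\ge2$, consider the events
$$\mathcal A=\{|\hat g_i(x)|>\lambda\sqrt{\ell_i}\},\qquad \mathcal S_m=\{\|Y\|_{i,m}>\lambda\},$$
$$\mathcal W_m=\Big\{\sum_{t<m}Y_tY_t'>m^{3/4}\Big\}\cup\big\{|\hat g_i(x)|>\log(2m)\big\}.$$

Level $i$ is *active at $x$* if $\mathcal A$ occurs, or if for some $m\in\mathcal M_i$ the event $\mathcal S_m$ and all the events $\mathcal W_{m'}$ with $m'\in\mathcal M_i$, $m'\le m$, occur. Let $\hat\imath(x)$ be one plus the largest active level, or $0$ if no level is active. The estimator is
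$$\hat f(x)=\hat f_{h_{\hat\imath(x)}}(x).\tag{3}$$

**Remark.** Using $\mathcal A$ alone gives a version of Lepski's rule. The event $\mathcal S_m$ is a block test, with the subset weights of Birgé and Massart [1]. The events $\mathcal W_{m'}$ require the evidence to persist in every shorter block, so that distant roughness cannot force undersmoothing at $x$. As in Cai and Silverman [7], the blocks move with the location being estimated.

## 4. Local and global adaptivity

Throughout, $n\ge3$, and constants do not depend on $n$, $\kappa$, $f$ or $x$. Put $\bar p=p\wedge2$ and
$$r_n(\kappa)=n^{-2s/(2s+1)}\left\{1+(\log n)^{2s/(2s+1)}\kappa^{-\beta}\right\},\qquad\beta=1-\frac2{\bar p(2s+1)} .$$
The condition $s>1/\bar p-1/2$ is equivalent to $\beta>0$.

**Theorem 1.** *There are constants $\lambda$ and $C_0$, depending only on $K$ and $A$, such that for every $\kappa\in\{1,2,\dots,\infty\}$ the estimator (3) satisfies*
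$$E(\hat f(x)-f(x))^2\le C_0\,\mathcal R_\kappa(f,x)\qquad\text{for all }f\in\mathcal D(A)\text{ and all }x .\tag{4}$$

The same estimator has the following global risk.

**Theorem 2.** *Let $1\le p\le\infty$, $1/\bar p-1/2<s<N$ and $\zeta>0$. If $\tau\le n^{1/(2s+1)-\zeta}$, then*
$$\sup_{f\in V_\tau(F^s_p(M,L))\cap\mathcal D(A)}E\|\hat f-f\|_2^2\le C\,r_n(\kappa).$$

For the lower bounds we assume that

(C) $\ F^s_p(M/2,L)\cap\mathcal D(A/2)$ contains a density that is constant and positive on some interval.

This holds when $M$ and $A$ are large enough. The next result shows that Theorem 2 cannot be improved, even if $s$ and $p$ are known and (4) is relaxed by a power of $n$.

**Theorem 3.** *Let $p$ and $s$ be as in Theorem 2, assume (C), and let $0<\epsilon<1/(2s+1)$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every $\kappa$, any estimator $\tilde f$ with*
$$E(\tilde f(x)-f(x))^2\le n^\epsilon\,\mathcal R_\kappa(f,x)\qquad\text{for all }f\in\mathcal D(A)\text{ and all }x\tag{5}$$
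*satisfies*
$$\sup_{f\in F^s_p(M,L)\cap\mathcal D(A)}E\|\tilde f-f\|_2^2\ge c\,r_n(\kappa).$$

Thus $r_n(\kappa)$ is the minimax rate under the constraint (4). The constraint is free if and only if
$$\kappa\gtrsim(\log n)^{s/(s+1/2-1/\bar p)} .$$
Three cases are worth noting.

- For fixed finite $\kappa$ the rate is $(\log n/n)^{2s/(2s+1)}$.
- For $\kappa\asymp\log n$ there is no loss when $p\ge2$. When $p<2$ the loss is $(\log n)^{(2/p-1)/(2s+1)}$, the factor in Cai's bound [3] for blocks of length $\log n$.
- For $\kappa=\infty$ there is no loss for any $p$ and $s$ in Theorem 2.

For $\kappa\ge\log n$, the estimator (3) therefore has the global rate of [8, Theorem 2] and the local rate of [8, Theorem 3], together with (4).

Wavelet kernels behave like the dyadic grid. Let $P_i$ be the projection onto the $i$th approximation space of an orthonormal wavelet basis whose father and mother wavelets are compactly supported and $N$ times continuously differentiable. Put
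$$\mathcal R^W(f,x)=\inf_{j\ge0}\Big\{\sup_{i\ge j}|P_if(x)-f(x)|^2+\ell_j\sigma_j^2\Big\}.$$

**Theorem 4.** *Theorem 3 holds with $\mathcal R^W$ in place of $\mathcal R_\kappa$ and $(\log n/n)^{2s/(2s+1)}$ in place of $r_n(\kappa)$.*

**Remark.** The block thresholded estimators of [8] attain the exact global rate for $p=2$ and $s>1/2$. Suppose their kernels are as above and $A$ is large enough for (C). By Theorems 3 and 4, for every $\epsilon<1/2$ and all large $n$, their pointwise risk exceeds the corresponding dyadic oracle risk by the factor $n^\epsilon$ at some $f$ and $x$. No other choice of blocks or thresholds can avoid this while keeping the global rate.

## 5. Proofs of theorems

### 5.1. Preliminaries

Call a function *null* if it is orthogonal to all polynomials of degree less than $N$.

**Lemma 1.**

(i) *For $t\ge1$, $\phi_t=\int K_\eta\,\mu_t(d\eta)$ for a signed measure $\mu_t$ on $[2t-1,2t+1]$ with total mass zero and total variation at most $Ct^{b+1}$.*

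(ii) *For $t\ge0$, $\tilde\phi_t=\int K_\eta\,\tilde\mu_t(d\eta)$ for a signed measure $\tilde\mu_t$ on $\mathcal H_\kappa\cap(0,2t+1]$ with total mass zero and total variation at most $C(t+1)^{b+1}$.*

(iii) *$\tilde K_\eta-K_\eta$ is a sum of two null functions, bounded by $C\eta^{-1}\bar\kappa^{-b}$ and supported within $C\eta/\bar\kappa$ of $\eta$ and $-\eta$ respectively.*

(iv) *For $t\le\bar\kappa$, $\tilde\phi_t$ is a sum of two null functions, bounded by $C$ and supported within $C$ of $2t$ and $-2t$ respectively.*

**Proof.** The Mellin transform $\mathcal K(z)=\int_0^1y^zK(y)\,dy$ is rational, with denominator $\prod_{j=0}^{d/2}(z+2j+1)$. It is $O(z^{-b-1})$ as $z\to+\infty$, so its numerator has degree at most $N/2-1$. It vanishes at $z=2,4,\dots,N-2$, and $\mathcal K(0)=1/2$. So these are all its zeros, it decays exactly like $z^{-b-1}$, and
$$K^{(b)}(1-)\ne0,\qquad \frac1{\mathcal K(z)}=Q(z)+\sum_{j=1}^{N/2-1}\frac{q_j}{z-2j},\qquad \deg Q=b+1 .\tag{6}$$

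Let $\phi=D(\cdot-2t)$, the restriction of $\phi_t$ to $(0,\infty)$. Its derivative of order $b+1$ is a finite measure. Let $\partial\phi=-(y\phi)'$ and define
$$\mu_t=Q(\partial)\phi+\sum_jq_j\chi_j,\qquad \chi_j(y)=y^{-2j-1}\int_y^\infty v^{2j}\phi(v)\,dv .$$
Since $\phi$ is null, $\chi_j$ vanishes outside $[2t-1,2t+1]$, and it is bounded by $C$. This gives the support and the total variation of $\mu_t$.

Integration by parts shows that $\partial$ multiplies the Mellin transform by $z$, and that passing from $\phi$ to $\chi_j$ divides it by $z-2j$. Hence
$$\mathcal K(z)\int\eta^z\mu_t(d\eta)=\int y^z\phi(y)\,dy .$$
The left side is the Mellin transform of $\int K_\eta\,\mu_t(d\eta)$. This function and $\phi_t$ are even, continuous and compactly supported, so they coincide. Taking $z=0$ shows that the total mass is zero. This proves (i).

The remaining claims are immediate for $\kappa=\infty$, so let $\kappa<\infty$. By Lagrange's formula,
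$$\sum_lw_l\eta_l^j=\eta^j\qquad\text{for }-d-1\le j\le N-1 .$$
The nodes lie within $C\eta/\kappa$ of $\eta$ and are $c\eta/\kappa$ apart, so $|w_l|\le C$. With (i), the case $j=0$ gives (ii); for $t=0$ use $\phi_0=2K_{1/2}-2K_1$.

For $|y|\le h$, $K_h(y)$ is a linear combination of $h^{-1},\dots,h^{-d-1}$. Hence $\tilde K_\eta-K_\eta$ vanishes unless $\eta_{N_0}\le|y|\le\eta$. On that set each kernel involved is bounded by $C\eta^{-1}\kappa^{-b}$. Each half is null, because $\int_0^\infty y^jK_h=h^j\mathcal K(j)$. This proves (iii). Integrating (iii) against $\mu_t$ gives (iv). ∎

Write $Z_i=\hat f_{h_i}-f_{h_i}$ and $\xi=Y-\theta$.

**Lemma 2.** *Let $f\in\mathcal D(A)$, $0\le i<R$ and $m\in\mathcal M_i$. For $\lambda$ large enough, depending on $K$ and $A$, and every $q\ge2$,*
$$E|Z_i(x)/\sigma_i|^q+E|Z_{i+1}(x)/\sigma_i|^q+E|\hat g_i(x)-g_i(x)|^q\le C_q,\tag{7}$$
$$P\big(|\hat g_i(x)-g_i(x)|>\lambda\sqrt{\ell_i}/2\big)\le C2^{-6i},\qquad P\big(\|\xi\|_{i,m}>\lambda/2\big)\le C2^{-6i}/m,\tag{8}$$
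$$E\Big|\sum_{t<m}(Y_tY_t'-\theta_t^2)\Big|^q\le C_q\Big(m+\sum_{t<m}\theta_t^2\Big)^{q/2}.\tag{9}$$

**Proof.** Let $a\in\mathbb R^m$ be a unit vector. By Lemma 1(iv), $\sum_ta_t\tilde\phi_t$ is bounded by $C$ in both $L^2$ and $L^\infty$. So $\langle a,\xi\rangle$ is a sum of independent centered terms, each bounded by $C\sigma_i$, with total variance at most $C$. Bernstein's inequality gives
$$P(|\langle a,\xi\rangle|>v)\le2\exp\{-c(v^2\wedge v/\sigma_i)\}.\tag{10}$$
The same bound holds for the three variables in (7). Since $\sigma_i^2(\ell_i+m)\le C$, we obtain (7) and the first part of (8).

For the second part, there are at most $(em/k)^k$ sets $S$ of size $k$. The unit sphere of $\mathbb R^S$ has a $1/2$-net with at most $5^k$ points. By (10), the probability is at most
$$2\sum_{k=1}^m(5em/k)^k\exp\{-c\lambda(\ell_i+k\log(em/k))\}.$$
As $k\log(em/k)\ge k\vee\log(em)$, this is at most $C2^{-6i}/m$ for large $\lambda$.

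The sum in (9) equals $\langle\theta,\xi\rangle+\langle\theta,\xi'\rangle+\langle\xi,\xi'\rangle$, where $\xi'=Y'-\theta$. Apply (10) to each term. For the last, condition on $\xi'$ and use $E\|\xi'\|_2^q\le C_qm^{q/2}$. ∎

**Lemma 3.** *Let $m_*$ be the smallest $m\in\mathcal M_i$ with $\sum_{t<m}\theta_t(x)^2>1$, and let $m_*=\infty$ if there is none. For every $q>0$,*
$$P(i\text{ is active at }x)\le C2^{-6i}+C_q\,m_*^{-q}.$$

**Proof.** We may assume $m_*>1$. Then $|g_i(x)|=|\theta_0|/2\le1/2$, and $\|\theta\|_{i,m}\le1$ for $m<m_*$. By (8), the union of $\mathcal A$ and the events $\mathcal S_m$ with $m<m_*$ has probability at most $C2^{-6i}$.

Activation in any other way requires $m_*<\infty$ and the event $\mathcal W_{m_*/2}$. Its first part has probability at most $C_qm_*^{-q}$, by (9) with a high moment and Markov's inequality. So does its second part, by (10) and $1/\sigma_i\ge\sqrt{m_*}$. ∎

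The next lemma explains why the even part suffices.

**Lemma 4.** *Let $g:\mathbb Z\to\mathbb R$ and $\Theta_c(t)=|g(c+t)+g(c-t)|$. Let $\Omega\subset\mathbb Z$ be finite and nonempty, and let $\Phi\ge0$ be nondecreasing. Then*
$$\sum_{y\in\Omega}\Phi\big(\tfrac25|g(y)|\big)\le10\max_{c\in\Omega}\ \max_S\ \sum_{t\in S}\Phi(\Theta_c(t)),$$
*where $S$ ranges over subsets of $\{0,\dots,2\operatorname{diam}\Omega\}$ with $|S|\le|\Omega|$.*

**Proof.** Fix $c_0\in\Omega$. For $y,c\in\Omega$ put $e=2(c-c_0)$. Then
$$\begin{aligned}2g(y)={}&[g(y+e)+g(y-e)]\\&+[g(y)+g(2c_0-y)]-[g(2c_0-y)+g(y+e)]\\&+[g(y)+g(2c-y)]-[g(2c-y)+g(y-e)].\end{aligned}$$
Therefore $\Phi(\frac25|g(y)|)$ is at most the sum of the values of $\Phi$ at
$$\Theta_y(2c-2c_0),\quad\Theta_{c_0}(y-c_0),\quad\Theta_c(y+c-2c_0),\quad\Theta_c(y-c),\quad\Theta_{c_0}(2c-y-c_0).$$
Sum over $(y,c)\in\Omega^2$. In the first term sum over $c$ first, and in the others sum over $y$ first. Each inner sum has a fixed center and $|\Omega|$ distinct arguments of modulus at most $2\operatorname{diam}\Omega$. Since $\Theta_c$ is even, each inner sum is at most twice the stated maximum. Divide by $|\Omega|$. ∎

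### 5.2. Proof of Theorem 1

Fix $h\in\mathcal H_\kappa$ with $h\le1$, and let $j$ satisfy $h_j\le h<2h_j$. Put $B=B_h(x)$ and $\rho^2=B^2+\ell_j\sigma_j^2$. It suffices to bound the risk by $C\rho^2$.

If $j>R$, then $\rho^2\ge c$, while the risk is at most $C+2\sum_{i\le R}EZ_i(x)^2\le C$. So assume $j\le R$.

On $\{\hat\imath\le j\}$, the event $\mathcal A$ fails at each level $i$ with $\hat\imath\le i<j$. Hence
$$|\hat f(x)-f(x)|\le B+|Z_j(x)|+\lambda\sum_{i<j}\sigma_i\sqrt{\ell_i}\le|Z_j(x)|+C\rho .$$
On $\{\hat\imath=i+1\}$ with $i\ge j$, level $i$ is active and the error is at most $B+|Z_{i+1}(x)|$. By (7) and the Cauchy–Schwarz inequality,
$$E(\hat f(x)-f(x))^2\le C\rho^2+C\sum_{j\le i<R}\sigma_i^2\,P(i\text{ is active at }x)^{1/2}.\tag{11}$$

Let $v_i=\sigma_i/\rho$, so that $v_i^2\le2^{i-j}$. By Lemma 1(ii),
$$\theta_t=\sigma_i^{-1}\int\big(f_{\eta h_i}(x)-f(x)\big)\,\tilde\mu_t(d\eta),$$
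and each $\eta h_i$ here lies in $\mathcal H_\kappa$. Thus $|\theta_t|\le C(t+1)^{b+1}/v_i$ whenever $2t+1\le2^{i-j}$.

Suppose $1\le m\le cv_i^{2/(2b+3)}$ with $c$ small. Then $2m\le v_i^2\le2^{i-j}$, and
$$\sum_{t<m}\theta_t^2\le Cm^{2b+3}/v_i^2\le1 .$$
So $m_*>cv_i^{2/(2b+3)}$. Lemma 3 now bounds the probability in (11) by $C2^{-6i}+C(1\wedge v_i^{-6})$. Since $v_i$ grows geometrically, the sum in (11) is at most
$$C/n+C\rho^2\sum_i(v_i^2\wedge v_i^{-1})\le C\rho^2 .\qquad∎$$

### 5.3. Proof of Theorem 2

The risk is bounded, so we may take $n$ large. By compact support and Hölder's inequality, we may also assume $1\le p\le2$. We first treat $f\in F^s_p(M,L)$; the piecewise polynomial is added in Section 5.3.5.

We have
$$\hat f-f=(f_{h_R}-f)+Z_{\hat\imath}-\sum_{\hat\imath\le i<R}\sigma_ig_i ,$$
and every level in the last sum is inactive. By Minkowski's inequality,
$$(E\|\hat f-f\|_2^2)^{1/2}\le\|f_{h_R}-f\|_2+Cn^{-1/2}+\sum_{i<R}\big(V_i^{1/2}+U_i^{1/2}\big),\tag{12}$$
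where
$$V_i=E\int Z_{i+1}^2\,I(i\text{ active})\,dx,\qquad U_i=\sigma_i^2\int g_i^2\,P(i\text{ inactive})\,dx .$$
Both integrands vanish outside $[-L-1,L+1]$.

Put
$$\ell=\log n,\quad G_i=h_i^s/\sigma_i,\quad \pi_i=1\wedge G_i^p,\quad \gamma=p(s+\tfrac12)-1>0,\quad \alpha=\frac{2s+1}{2s+2}.$$
Define real numbers $J$ and $J'$ by $2^{J(2s+1)}=n$ and $2^{J'(2s+1)}=n\bar\kappa^{2/p}/\ell$. Let $\Psi=(\ell/n)^{2s/(2s+1)}\bar\kappa^{-\beta}$, and note that $\Psi\le Cr_n(\kappa)$. Direct calculation gives
$$\sigma_i^2\ell/\bar\kappa=\Psi2^{i-J'},\qquad \sigma_i^2\ell^{1-p/2}G_i^p=\Psi2^{-\gamma(i-J')} .\tag{13}$$
Choose $0<\varepsilon\le1-\alpha$ with $(1-\varepsilon)(1+\gamma)\ge1+\varepsilon$. Then
$$\sigma_i^2\pi_i^{1-\varepsilon}\le n^{-2s/(2s+1)}2^{-\varepsilon|i-J|}.\tag{14}$$

We shall show that $U_i$ and $V_i$ are at most a constant times
$$e_i=n^{-2s/(2s+1)}2^{-\varepsilon|i-J|}+\Psi2^{-\varepsilon|i-J'|}+2^{-i}/n .$$
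This is enough for the sum in (12), because $(\sum_ie_i^{1/2})^2\le Cr_n(\kappa)$.

#### 5.3.1. Approximation bounds

Let $\operatorname{osc}(z,\delta)$ be the infimum of $\int_{z-\delta}^{z+\delta}|f-P|$ over polynomials $P$ of degree less than $N$. Whitney's theorem with the averaged modulus of smoothness [9, Chapter 6] gives
$$\operatorname{osc}(z,\delta)\le\frac C\delta\int_0^{2\delta}\int_{z-\delta}^{z+\delta}|\Delta_u^Nf(y)|\,dy\,du .$$
Hence $\|\operatorname{osc}(\cdot,\delta)\|_p\le C\delta^{1+s}$.

A null function $\chi$ supported in $[z-\delta,z+\delta]$ satisfies $|\int\chi f|\le\|\chi\|_\infty\operatorname{osc}(z,\delta)$. By Lemma 1(iv),
$$\|g_i\|_p+\|\theta_t\|_p\le CG_i\quad(t\le\bar\kappa),\qquad\int(g_i^2\wedge1)\le C\pi_i .\tag{15}$$
Summing the innovations over all levels $i\ge R$ gives $\|f_{h_R}-f\|_p\le Ch_R^s$. Since $f$ is bounded and $sp>2s/(2s+1)$,
$$\|f_{h_R}-f\|_2^2\le Ch_R^{sp}\le Cn^{-2s/(2s+1)} .$$

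Next we bound the interpolation error. For $m\in\mathcal M_i$ put $\delta=Cmh_i/\bar\kappa$ and
$$w_m(y)=C\sigma_i^{-1}h_i^{-1}(m/\bar\kappa)^b\sup_{|z-y|\le h_i}\operatorname{osc}(z,\delta).$$
With suitable constants, Lemma 1(i) and (iii) give, for $t<m$,
$$|\theta_t(x)-g_i(x+2th_i)-g_i(x-2th_i)|\le w_m(x+2th_i)+w_m(x-2th_i).\tag{16}$$
Now $\operatorname{osc}(z,\delta)\le\operatorname{osc}(z',2\delta)$ when $|z'-z|\le\delta$. So the $p$th power of the supremum above is at most
$$\delta^{-1}\int_{|z'-y|\le h_i+\delta}\operatorname{osc}(z',2\delta)^p\,dz' .$$
Integrating in $y$, and using $b\ge1\ge1/p$, we obtain
$$\|w_m\|_p\le CG_i(m/\bar\kappa)^{b+1+s-1/p}\le CG_i(m/\bar\kappa)^{s+1}.\tag{17}$$

#### 5.3.2. Bound on $V_i$

By (7), $V_i\le C\sigma_i^2\int_{|x|\le L+1}P(i\text{ active})^{1/2}dx$. Since $p\le2$, we have $I(\sum_{t<m}\theta_t^2>1)\le\sum_{t<m}|\theta_t|^p$. Lemma 3 therefore gives
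$$P(i\text{ active})^{1/2}\le C2^{-3i}+C\sum_{m\in\mathcal M_i}m^{-2}\sum_{t<m}|\theta_t(x)|^p .$$
The left side is also at most one. By (15) and (14), $V_i\le C\sigma_i^2(2^{-3i}+\pi_i)\le Ce_i$.

#### 5.3.3. Reduction of $U_i$

Write $g=g_i$ and $\Lambda=2\lambda\sqrt{\ell_i}$. Where $|g|>\Lambda$, inactivity implies $|\hat g_i-g|\ge|g|/2$. Chebyshev's inequality then gives $g^2P(i\text{ inactive})\le C$. By (15), this region contributes at most $C\sigma_i^2\pi_i$ to $U_i$.

Let $U_i'$ be the contribution of $\{|g|\le\Lambda\}$. If $i\ge J'$, then by (15) and (13),
$$U_i'\le\sigma_i^2\Lambda^{2-p}\|g\|_p^p\le C\Psi2^{-\gamma(i-J')}\le Ce_i .$$
For $i<J'$ put $m^\circ=\bar\kappa2^{-\alpha(J'-i)}$. By (13),
$$\sigma_i^2\ell/m^\circ=\Psi2^{-(1-\alpha)(J'-i)}\le e_i .\tag{18}$$
If $m^\circ<1$, then $U_i'\le C\sigma_i^2\ell\le Ce_i$.

Otherwise let $m$ be the power of two in $(m^\circ/2,m^\circ]$. Since $\log\bar\kappa=o(\log n)$, we have $2^i=n^{1/(2s+1)+o(1)}$, and so $m\in\mathcal M_i$ for large $n$. An inactive level must fail $\mathcal S_m$ or one of the $\mathcal W_{m'}$ with $m'\le m$. Define
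$$\Omega^S=\{x:0<|g|\le\Lambda,\ \|\theta\|_{i,m}\le2\lambda\},$$
$$\Omega^W_{m'}=\Big\{x:0<|g|\le\Lambda\wedge2\log(2m'),\ \sum_{t<m'}\theta_t^2\le2m'^{3/4}\Big\}.$$

Consider $x$ with $0<|g|\le\Lambda$. Outside $\Omega^S$, (8) gives $P(\mathcal S_m^c)\le C2^{-6i}$. Outside $\Omega^W_{m'}$ there are two cases.

- If $|g|>2\log(2m')$, then (7) with $q=4$ gives $g^2P(\mathcal W_{m'}^c)\le Cg^{-2}\le C/\log^2(2m')$.
- Otherwise $\sum_{t<m'}\theta_t^2>2m'^{3/4}$, and (9) with $q=2$ gives $P(\mathcal W_{m'}^c)\le Cm'^{-1/2}$.

In both cases $g^2P(\mathcal W_{m'}^c)\le C(g^2\wedge1)/\log^2(2m')$, which is summable over powers of two. Consequently
$$U_i'\le Ce_i+\sigma_i^2\int_{\Omega^S}g^2+\sigma_i^2\sum_{m'\le m}\int_{\Omega^W_{m'}}g^2 .\tag{19}$$

#### 5.3.4. Bounds on $\Omega^W_{m'}$ and $\Omega^S$

Fix a power of two $m'\le m$ and a point $x_0\in[0,2h_i)$. Divide the lattice $x_0+2h_i\mathbb Z$ into blocks of $1\vee m'/2$ consecutive points. Since $m'\le2^i$, at most $C/(m'h_i)$ blocks meet the support of $g$.

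Let $\Omega$ be a set of $k\ge1$ points in one block at which $|g|\le\Lambda$. Apply Lemma 4 with $\Phi(v)=(v\wedge\Lambda)^2$, and then (16). This gives
$$\sum_{y\in\Omega}g(y)^2\le C_1\max_{c\in\Omega}\ \max_{S\subseteq\{0,\dots,m'-1\},\,|S|\le k}\ \sum_{t\in S}\theta_t(c)^2+C\sum_y\Phi(w_{m'}(y)).\tag{20}$$
The last sum runs over lattice points within $m'$ steps of the block. Each lattice point is counted for a bounded number of blocks. After summing over blocks and integrating over $x_0$, this term contributes at most
$$\mathcal E_{m'}=C\Lambda^{2-p}\|w_{m'}\|_p^p .$$
By (17), (13) and the identity $\alpha p(s+1)=\gamma+1$,
$$\sigma_i^2\sum_{m'\le m}\mathcal E_{m'}\le C\Psi2^{\gamma(J'-i)}(m/\bar\kappa)^{p(s+1)}\le C\Psi2^{-(J'-i)}\le Ce_i .\tag{21}$$

On $\Omega^W_{m'}$ the maximum in (20) is at most $2m'^{3/4}$. Hence
$$\int_{\Omega^W_{m'}}g^2\le Cm'^{-1/4}+\mathcal E_{m'} .$$
By (15), the same integral is at most $C\log^2(2m')\,\pi_i$. Combining the two bounds,
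$$\int_{\Omega^W_{m'}}g^2\le Cm'^{-\varepsilon/4}\log^2(2m')\,\pi_i^{1-\varepsilon}+\mathcal E_{m'} .$$
By (14) and (21), the last term of (19) is at most $Ce_i$.

For $\Omega^S$, put $z=1+2(i-J)_+$. The points with $g^2\le8C_1\lambda^2z$ contribute at most $Cz\pi_i\le C\pi_i^{1-\varepsilon}$ to the integral. Apply (20), with $m'=m$, to the remaining points of $\Omega^S$ in a block. The maximum is at most
$$4\lambda^2\big(\ell_i+k\log(em/k)\big)\le4\lambda^2(\ell_i+kz+me^{-z}),$$
where we used $\log(ev)\le v$. The term $4C_1\lambda^2kz$ is at most half the left side of (20), so it can be absorbed. Therefore
$$\int_{\Omega^S}g^2\le C\big(\pi_i^{1-\varepsilon}+\ell/m+e^{-z}+\mathcal E_m\big).$$
We have $\sigma_i^2e^{-z}\le n^{-2s/(2s+1)}2^{-|i-J|}$. Together with (14), (18) and (21), this bounds the middle term of (19) by $Ce_i$. Thus $U_i\le Ce_i$, and the theorem holds for $f\in F^s_p(M,L)$.

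#### 5.3.5. The piecewise polynomial part

Let $f=f^{(1)}+f^{(2)}$, with $f^{(1)}\in F^s_p(M,L)$ and $f^{(2)}$ piecewise polynomial. Let $\mathcal N_i$ be the set of points within $C\bar\kappa h_i$ of a breakpoint.

Outside $\mathcal N_i$, the functions $g_i$ and $\theta_t$ are those of $f^{(1)}$. The probability bounds above use only $f\in\mathcal D(A)$, while (15)–(17) and (20) apply to $f^{(1)}$. So the complement of $\mathcal N_i$ contributes at most $Ce_i$ to $U_i+V_i$.

At every point, the integrands of $U_i$ and $V_i$ are at most $C\sigma_i^2\ell$. Hence $\mathcal N_i$ contributes at most $C\tau\bar\kappa\ell/n$. Likewise, $\|f_{h_R}-f\|_2^2\le Ch_R^{sp}+C\tau h_R$. By (12), the additional risk is at most
$$C\tau\bar\kappa\ell^3/n=o(n^{-2s/(2s+1)}).\qquad∎$$

### 5.4. Proof of Theorem 3

Under (C), the unconstrained minimax risk is at least $cn^{-2s/(2s+1)}$. This is the classical bound obtained from Assouad's lemma; see [10] and [19, Chapter 2]. We may therefore assume $\kappa^\beta\le\log n$, and it remains to prove the lower bound $c(\log n/n)^{2s/(2s+1)}\kappa^{-\beta}$.

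Let $f_*$ be the density in (C). After a translation, $f_*=c_*>0$ on $[-3\omega,3\omega]$ for some $0<\omega\le1$.

#### 5.4.1. A rough density

Let $\varphi\not\equiv0$ be smooth, supported in $[-1/2,1/2]$, and orthogonal to polynomials of degree at most $d$. Put $\nu=\kappa$ if $p\le2$, and $\nu=1$ otherwise. Define $a$ and $\delta$ by
$$a=c_1\delta^s\nu^{1/p},\qquad na^2\delta\kappa/\nu=c_2\log n,\tag{22}$$
where $c_1$ and $c_2$ are small constants. Both $a$ and $\kappa\delta$ tend to zero. Let
$$u(y)=a\sum_{k:\,|k\nu\delta|\le\omega}\varphi(y/\delta-k\nu),\qquad f_1=f_*+u .$$
We call the summands *bumps*.

We have $\|u\|_p\le Cc_1\delta^s$ and $\|u^{(N)}\|_p\le Cc_1\delta^{s-N}$. Hence $f_1\in F^s_p(M,L)\cap\mathcal D(A)$ for small $c_1$ and large $n$. Moreover, by (22),
$$\|u\|_2^2\asymp a^2/\nu\asymp(\log n/n)^{2s/(2s+1)}\kappa^{-\beta}.\tag{23}$$

#### 5.4.2. A nearby density with no bias at $x$

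Fix $x$ in the support of $u$. Let $u_0$ be $u$ with the bumps centered within $3\kappa\delta$ of $x$ removed. Then $u_0(x)=0$ and $\|u-u_0\|_2^2\le Ca^2\delta\kappa/\nu$.

For $h\in\mathcal H_\kappa$ with $h\le\omega$, put $d_h=(K_h*u_0)(x)$. Since $K$ is a polynomial on its support, only bumps containing $x+h$ or $x-h$ contribute to $d_h$. On such a bump $|K_h(\cdot-x)|\le Ch^{-1}(\delta/h)^b$. Hence
$$|d_h|\le Ca(\delta/h)^{b+1},\qquad\text{and}\qquad d_h=0\ \text{ if }h<2\kappa\delta .$$
Grid points above $2\kappa\delta$ are more than $\delta$ apart, so each bump contributes to at most one $d_h$. Thus $d_h\ne0$ for at most $C2^k\kappa/\nu$ values of $h$ in $[2^k\kappa\delta,2^{k+1}\kappa\delta)$.

We now cancel these biases. Choose a bounded function $\chi$ on $[-1/4,1/4]$, orthogonal to polynomials of degree at most $d$, with
$$\int_{-1/4}^0(-v)^j\chi(v)\,dv=I(j=b),\qquad0\le j\le d .$$
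It exists because the moments on the two halves can be prescribed separately. Let $k_b$ be the coefficient of $v^b$ in the polynomial $K(1-v)$, $0\le v\le1$. It is nonzero by (6). Put
$$\chi_h(y)=k_b^{-1}\kappa^{b+1}\,\chi\big(\kappa\{(y-x)/h-1\}\big).$$
These functions have disjoint supports, integrate to zero and vanish at $x$. For $h,h'\in\mathcal H_\kappa$,
$$(K_{h'}*\chi_h)(x)=I(h'=h).$$
For $h'=h$ this follows from the choice of $\chi$. For $h'\ne h$, the function $K_{h'}(\cdot-x)$ is zero or a polynomial on the support of $\chi_h$.

Define
$$f_0=f_*+u_0-\sum_{h\in\mathcal H_\kappa,\ h\le\omega}d_h\chi_h .$$
The perturbation of $f_*$ is supported in $[-3\omega,3\omega]$ and bounded by $Ca$. So, for large $n$, $f_0\in\mathcal D(A)$ and $f_0\ge c_*/2$ on that interval.

By construction, $(K_h*f_0)(x)=c_*=f_0(x)$ for all $h\in\mathcal H_\kappa$ with $h\le\omega$. Hence $\mathcal R_\kappa(f_0,x)\le C/n$. Furthermore, since $b\ge1$,
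$$\sum_h\|d_h\chi_h\|_2^2\le Ca^2\delta\sum_{h:\,d_h\ne0}(\kappa\delta/h)^{2b+1}\le Ca^2\delta\,\frac\kappa\nu\sum_{k\ge1}2^{-2bk}\le Ca^2\delta\,\frac\kappa\nu .$$
By (22), it follows that
$$n\int\frac{(f_1-f_0)^2}{f_0}\le C_2c_2\log n,\tag{24}$$
where $C_2$ does not depend on $c_2$ or $x$.

#### 5.4.3. Change of measure

By (24), the likelihood ratio of the sample under $f_1$ with respect to $f_0$ has second moment at most $n^{C_2c_2}$ under $f_0$. The Cauchy–Schwarz inequality and (5) give
$$\big(E_{f_1}\tilde f(x)-c_*\big)^2\le n^{C_2c_2}\,E_{f_0}(\tilde f(x)-f_0(x))^2\le Cn^{C_2c_2+\epsilon-1}.$$
This holds for every $x$ in the support of $u$, where $f_1(x)=c_*+u(x)$. Integrating the squared bias under $f_1$,
$$E_{f_1}\|\tilde f-f_1\|_2^2\ge\tfrac12\|u\|_2^2-Cn^{C_2c_2+\epsilon-1}.$$
Choose $c_2$ so that $C_2c_2+\epsilon<1/(2s+1)$. By (23) and $\kappa^\beta\le\log n$, the second term is then negligible. ∎

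### 5.5. Proof of Theorem 4

Keep $f_*$, $c_*$ and $\omega$ as above, and let $\psi$ be the mother wavelet. Put $a=c_12^{-js}$, where $j$ is the smallest integer with $na^22^{-j}\le c_2\log n$. Let $u$ be the sum of the functions $a\psi(2^j\cdot-k)$ that are supported in $[-\omega,\omega]$.

As before, $f_1=f_*+u$ belongs to $F^s_p(M,L)\cap\mathcal D(A)$. By orthogonality, $\|u\|_2^2\asymp(\log n/n)^{2s/(2s+1)}$.

Given $x\in[-\omega,\omega]$, let $u_0$ be $u$ without the boundedly many terms whose support contains $x$, and let $f_0=f_*+u_0$. Then (24) holds. Each $P_iu_0$ equals $0$ or $u_0$, and so vanishes at $x$. Also $P_if_*(x)=c_*$ for all $i$ above a constant. Hence $\mathcal R^W(f_0,x)\le C/n$, and the argument of Section 5.4.3 completes the proof. ∎
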